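\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf Max-Plus Fundamental Solutions for Differential Games:
Classification and a Riccati Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-varying differential Riccati equation (DRE) can be propagated between any two times by a pair of semiconvex duality transforms, whose kernels come from one bivariate special solution \cite{Desh}. The same formula makes sense for every Hamilton--Jacobi equation, and this paper determines when it gives a viscosity solution. In dimension at least two, for real analytic kernels obeying the bounds that hold in the Riccati case, there are exactly two possibilities. Either the Hamiltonian is convex in the costate, or a change of variables removes the state from it and an explicit Jensen condition holds. For linear-quadratic games this condition is a matrix inequality along the DRE.

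When the terminal time is fixed, the same inequality yields a max-plus fundamental solution for games with nonquadratic convex running payoffs. For control-affine nonlinear games it decides, apart from a borderline case, the short-time validity of the Hopf-type formula conjectured in \cite{CDOY}. Finally, without the bounds on the kernel, the formula holds for all the Hamiltonians that a kernel diagonalizes if and only if the kernel has nonnegative cross-curvature in the sense of optimal transport.
\end{abstract}

\section{Introduction}

The Hamilton--Jacobi--Isaacs equation governs zero-sum differential games and robust control. Its Hamiltonian is not convex, and few representation formulas are known for its solutions.

Hopf \cite{Hopf} gave two formulas for state-independent Hamiltonians, one when the Hamiltonian is convex and one when the payoff is. Bardi and Evans \cite{BE} showed that both give viscosity solutions. The first extends to general optimal control problems, where it is the max-plus fundamental solution of Fleming and McEneaney \cite{FM}. McEneaney \cite{McE} moved this solution to the semiconvex dual space in order to solve the DRE, see also \cite{DZ}. Deshpande \cite{Desh} showed that the solution operator of the time-varying DRE factors as
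\begin{equation}\label{eq:factor}
\mathcal{S}_t^s=\cD_{V_t}^{-1}\,\cD_{V_s},\qquad t<s,
\end{equation}
where $V_t(x,z)$ is a single $n$-parameter family of value functions and $\cD_{V_t}$ is the duality transform with kernel $V_t$.

Hopf's second formula is also of the form \eqref{eq:factor}, with $V_t(x,z)=x'z+(T-t)H(z)$, and it does apply to games. It has been extended to some time-varying Hamiltonians \cite{LR}, \cite{HN}, and to estimates and formulas for some nonconvex payoffs \cite{BF}. Rockafellar and Wolenski \cite{RW} proved a state-dependent version for fully convex one-player problems. Chow, Darbon, Osher and Yin \cite{CDOY} conjectured that such a version holds over short horizons for a wide class of nonconvex Hamiltonians, and left rigorous criteria open, see also \cite{YD}. In the other direction, Roos \cite{Roos} showed that viscosity solutions of nonconvex equations need not be carried by characteristics at all.

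This paper determines the equations for which \eqref{eq:factor} is true. The main result is Theorem \ref{thm:class}. Under the assumptions stated there, \eqref{eq:factor} holds for all pairs of times only if the Hamiltonian is convex or, up to a change of variables, independent of the state. The reason is Theorem \ref{thm:rigid}: a minimizing player forces the duality to be the Legendre--Fenchel transform in suitable coordinates. For linear-quadratic games the remaining condition is
\[
(A+\Sigma P)\Sigma+\Sigma(A+\Sigma P)'-\dot\Sigma\ \succeq\ \mu\Sigma
\quad\text{for some real }\mu(t),
\]
where $P$ solves the DRE (Theorem \ref{thm:lq}). We then relax three hypotheses of the classification in turn, and each time obtain new exact formulas for games. The terminal time is fixed in Theorems \ref{thm:convex} and \ref{thm:short}, the kernel is curved in Theorem \ref{thm:curv}, and the kernel has one more parameter in Theorem \ref{thm:poly}.

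Two of the tools are borrowed. The test for an envelope of smooth solutions, Lemma \ref{lem:env}, is essentially known. It is related to the regularity conditions of Krasovskii and Subbotin \cite{KS}, and a version of it is in Bernard \cite{Ber}. Testing a kernel on the maximum of two of its sections is Loeper's idea \cite{Loe}, from the regularity theory of optimal transport begun by Ma, Trudinger and Wang \cite{MTW}.

\section{Differential game}

We consider the equation
\begin{equation}\label{eq:hji}
-\partial_tW=H(t,x,\nabla_xW),\qquad 0<t<T,\quad x\in\real^n .
\end{equation}
A continuous $W$ is a \emph{viscosity solution} if $-\partial_t\varphi-H(t,x,\nabla_x\varphi)$ is $\le0$ wherever a $C^1$ function $\varphi$ touches $W$ from above, and $\ge0$ wherever it touches $W$ from below. Hamiltonians, coefficients and kernels are $C^\infty$, but terminal payoffs need not be. A prime denotes transposition and $M[e]\doteq e'Me$. The subscripts $x,z,p$ denote derivatives, while $t,s,T$ denote times.

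The model case has dynamics $\dot\xi=f+\sigma u+\rho v$ and running payoff $\ell-\frac12|u|^2+\frac12|v|^2$, where $u$ maximizes and $v$ minimizes. Then
\begin{equation}\label{eq:affine}
H=\tfrac12\,p'\Sigma(t,x)p+p'f(t,x)+\ell(t,x),\qquad \Sigma=\sigma\sigma'-\rho\rho'.
\end{equation}
We call such an $H$ \emph{control-affine}. In this section and the next, $H$ is arbitrary. We make the following assumption, and call $V$ a \emph{complete solution}.
\begin{equation}\label{eq:assm}
\begin{minipage}{0.85\linewidth}
$V_t(x,z)$ is smooth on $[0,T]\times\real^n\times\real^n$ and solves \eqref{eq:hji} for each $z$. With $P\doteq V_{xx}$, $S\doteq V_{xz}$ and $Q\doteq V_{zz}$, the matrix $S$ is invertible, and $S^{-1}$ and $Q$ are bounded.
\end{minipage}
\end{equation}
By Hadamard's global inverse function theorem, $x\mapsto\nabla_zV_t(x,z)$ and $z\mapsto\nabla_xV_t(x,z)$ are diffeomorphisms of $\real^n$.

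Differentiating \eqref{eq:hji} shows that $\nabla_zV$ is constant along each characteristic $\dot x=H_p$, $\dot p=-H_x$, $p=\nabla_xV$, and that along it
\begin{equation}\label{eq:dre}
-\dot P=A'P+PA+C+P\Sigma P,\quad
-\dot S=(A+\Sigma P)'S,\quad
-\dot Q=S'\Sigma S .
\end{equation}
Here $A$ is the Jacobian of $H_p$ in $x$, $\Sigma=H_{pp}$ and $C=H_{xx}$. These are the three equations of \cite{Desh}. They show that \eqref{eq:assm} holds on a short horizon whenever $H$ has bounded second derivatives in $(x,p)$ and the terminal values of $P$, $S$, $S^{-1}$, $Q$ are bounded.

For a kernel $\phi(x,z)$ the duality operators are
\[
\cD_\phi[g](z)\doteq\inf_y\,[g(y)-\phi(y,z)],\qquad
\cD_\phi^{-1}[q](x)\doteq\sup_z\,[\phi(x,z)+q(z)].
\]
A payoff is \emph{admissible at time $s$} if $g=\sup_{k\in K}[V_s(\cdot,k)+\alpha(k)]$, where $K$ is nonempty and bounded and $\alpha:K\to\real$ is bounded above. For the kernel $x'z$ these are the convex Lipschitz functions.

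\begin{definition}
$V$ is \emph{exact at} $s\in(0,T]$ if, for every $g$ admissible at time $s$,
\begin{equation}\label{eq:U}
U(t,x)\doteq\cD_{V_t}^{-1}\cD_{V_s}[g](x)
\end{equation}
is a viscosity solution of \eqref{eq:hji} for $0<t<s$.
\end{definition}

\begin{definition}
A finite set $\{k_1,\dots,k_m\}$ is a \emph{Jensen set} for a function $h$ if $h(\sum\lambda_ik_i)\le\sum\lambda_ih(k_i)$ for all $\lambda_i\ge0$ with $\sum\lambda_i=1$.
\end{definition}

Adding an affine function to $h$ does not change its Jensen sets. If $h$ is quadratic with Hessian $M$, then
\begin{equation}\label{eq:quad}
\sum_i\lambda_ih(k_i)-h\Big(\sum_i\lambda_ik_i\Big)=\tfrac12\sum_{i<j}\lambda_i\lambda_j\,M[k_i-k_j],
\end{equation}
so a set is Jensen exactly when $M\ge0$ on all its differences.

The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:dual}
Assume \eqref{eq:assm}, and let $g$ be admissible at time $s$ with index set $K$. Then $q=\cD_{V_s}[g]$ is upper semicontinuous, finite on $K$, and equal to $-\infty$ outside the closed convex hull of $K$. Moreover $\cD_{V_s}^{-1}[q]=g$.
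\end{lemma}

\begin{lemma}\label{lem:env}
Let $V_t(x,z)$ be a smooth family of solutions of \eqref{eq:hji} on an open set, with $z$ in a compact set $Z$ of any dimension. Let $q:Z\to\real\cup\{-\infty\}$ be upper semicontinuous and not identically $-\infty$. Then $U=\max_Z(V+q)$ is a viscosity solution if and only if, at each $(t,x)$ and for each finite set $F$ of maximizers, $\nabla_xV_t(x,F)$ is a Jensen set for $H(t,x,\cdot)$.
\end{lemma}

\begin{remark}
No proof below uses uniqueness for \eqref{eq:hji}. When uniqueness holds, so that the solution operator $\mathcal S_t^s$ is defined, exactness is \eqref{eq:factor}. It is then equivalent to the existence of \emph{any} max-plus fundamental solution acting on the dual, that is, of a kernel $B$ with
\[
\mathcal S_t^s[g](x)=\sup_z\,\big[B(x,z)+\cD_{V_s}[g](z)\big]
\]
for all admissible $g$. Indeed, by Lemma \ref{lem:dual} the dual of $V_s(\cdot,k)$ is $0$ at $k$ and $-\infty$ elsewhere, which forces $B(\cdot,k)=V_t(\cdot,k)$.
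\end{remark}

\section{Existence of the Max-Plus Fundamental Solution}

We first remove the payoff from the question. For fixed $t<s$ and $x$, write
\[
\Psi(y,z)\doteq V_s(y,z)-V_t(x,z).
\]

\begin{theorem}\label{thm:crit}
Assume \eqref{eq:assm}. Then $V$ is exact at $s$ if and only if the following holds for all $0<t<s$ and all $x$. Whenever $F$ is finite and $\nabla_xV_t(x,F)$ is not a Jensen set for $H(t,x,\cdot)$, there is a $z$ with
\begin{equation}\label{eq:crit}
\inf_y\Big[\max_{k\in F}\Psi(y,k)-\Psi(y,z)\Big]>0 .
\end{equation}
Every such $z$ lies in the convex hull of $F$.
\end{theorem}

\begin{proof}
For admissible $g$ with dual $q$, the quantity maximized in \eqref{eq:U} is
\begin{equation}\label{eq:obj}
V_t(x,z)+q(z)=\inf_y\,[g(y)-\Psi(y,z)].
\end{equation}
By Lemma \ref{lem:dual} the maximum is over a compact set, so Lemma \ref{lem:env} applies.

Suppose $V$ is exact, let $F$ be as stated, and take $g=\max_{k\in F}\Psi(\cdot,k)$. Then \eqref{eq:obj} is the left side of \eqref{eq:crit}. It is nonnegative on $F$, and is $-\infty$ outside the convex hull of $F$. If it were nowhere positive, every point of $F$ would be a maximizer, contrary to Lemma \ref{lem:env}.

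Conversely, let $g$ be admissible and let $F$ be a finite set of maximizers at $(t,x)$, with maximum $m$. For $k\in F$ we have $g\ge V_s(\cdot,k)+q(k)=m+\Psi(\cdot,k)$. A point $z$ satisfying \eqref{eq:crit} would make \eqref{eq:obj} larger than $m$. Hence there is none, so $\nabla_xV_t(x,F)$ is a Jensen set, and Lemma \ref{lem:env} gives exactness.
\end{proof}

We call a kernel \emph{flat} if it has the form $a(x)+\psi(x)'z+b(z)$, where $\psi$ is a diffeomorphism of $\real^n$. The duality transform is then, up to sign and the term $b$, the Legendre--Fenchel transform of $g-a$ in the coordinates $\psi$. The bivariate quadratic kernels of \cite{McE} and \cite{Desh} are flat.

\begin{corollary}\label{cor:flat}
Assume \eqref{eq:assm}, and let $V_s=a(x)+\psi(x)'z+b(z)$ be flat. Then $V$ is exact at $s$ if and only if, for all $0<t<s$ and all $x$, the map $\nabla_xV_t(x,\cdot)$ takes Jensen sets for $V_t(x,\cdot)-b$ to Jensen sets for $H(t,x,\cdot)$.
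\end{corollary}

\begin{proof}
Put $G=V_t(x,\cdot)-b$. Since $\xi=\psi(y)$ ranges over $\real^n$, linear programming duality evaluates the left side of \eqref{eq:crit} as
\[
G(z)+\inf_\xi\max_{k\in F}\,[\xi'(k-z)-G(k)]
=\sup_\lambda\Big[G(z)-\sum_{k\in F}\lambda_kG(k)\Big],
\]
where $\lambda$ runs over the probability weights with $\sum\lambda_kk=z$. This is positive for some $z$ exactly when $F$ is not a Jensen set for $G$.
\end{proof}

\subsection{Rigidity of the duality kernel}

Let $\Omega_s$ be the open set of $(x,p)$ at which $H_{pp}(s,x,p)$ has a negative eigenvalue.

\begin{theorem}\label{thm:rigid}
Assume \eqref{eq:assm} and $n\ge2$. Suppose that $\Omega_s$ is dense, or that $\Omega_s$ is nonempty and $V_s$ is real analytic. If $V$ is exact at $s$, then $V_s$ is flat.
\end{theorem}

\begin{proof}
Use $\eta=\nabla_zV_s(x,z)$ as a coordinate in place of $x$, and put $\cA(\eta,z)\doteq Q_s(x,z)$. This matrix function is smooth and bounded on $\real^{2n}$, and it is analytic if $V_s$ is. We shall show that it does not depend on $\eta$.

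Fix $(x,z_0)$ with $(x,\nabla_xV_s(x,z_0))\in\Omega_s$. Since $S$ is invertible, there is a nonempty open set of vectors $e$ for which
\begin{equation}\label{eq:neg}
H_{pp}\big(t,x,\nabla_xV_t(x,z_0)\big)\big[S_t(x,z_0)e\big]<0
\end{equation}
holds at $t=s$. Fix such an $e$, and fix $t<s$ so close to $s$ that \eqref{eq:neg} persists.

Let $F=\{z_0-\epsilon e,\ z_0+\epsilon e\}$. The two points of $\nabla_xV_t(x,F)$ differ by $2\epsilon S_te+o(\epsilon)$. For small $\epsilon$, the function $H(t,x,\cdot)$ is therefore strictly concave on the segment between them, and they are not a Jensen set. Theorem \ref{thm:crit} gives a point $z_\epsilon$ of the segment $[z_0-\epsilon e,z_0+\epsilon e]$ with
\begin{equation}\label{eq:beat}
\Psi(y,z_\epsilon)<\max_\pm\Psi(y,z_0\pm\epsilon e)\qquad\text{for all }y .
\end{equation}

Take any $\xi$ with $\xi'e=0$, and let $y_\epsilon$ solve $\nabla_z\Psi(y_\epsilon,z_\epsilon)=\xi$. On the segment, $\Psi(y_\epsilon,\cdot)$ has a critical point at $z_\epsilon$, and by \eqref{eq:beat} this point is not a maximum. Hence $\Psi_{zz}(y_\epsilon,\cdot)[e]>0$ somewhere on the segment. As $\epsilon\to0$, $y_\epsilon$ tends to the point $y$ with $\nabla_zV_s(y,z_0)=\nabla_zV_t(x,z_0)+\xi$. Thus
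\[
\cA\big(\nabla_zV_t(x,z_0)+\xi,\ z_0\big)[e]\ \ge\ Q_t(x,z_0)[e].
\]
Letting $t\to s$, and writing $\eta=\nabla_zV_s(x,z_0)$, we obtain
\[
\cA(\eta+\xi,z_0)[e]\ge\cA(\eta,z_0)[e]\qquad\text{whenever }\xi'e=0 .
\]
So the gradient of $\cA[e]$ in $\eta$ is parallel to $e$:
\begin{equation}\label{eq:par}
e_i\,\partial_{\eta_j}\cA(\eta,z_0)[e]=e_j\,\partial_{\eta_i}\cA(\eta,z_0)[e]
\qquad\text{for all }i,j .
\end{equation}
Both sides are polynomials in $e$, so \eqref{eq:par} holds for every $e$. It has been proved for all $(\eta,z_0)$ in the image of $\Omega_s$ under a diffeomorphism of $\real^{2n}$. By density, or by analytic continuation, it holds on all of $\real^{2n}$.

Now fix $z$. By \eqref{eq:par}, for each $e\ne0$ there is a smooth bounded function $\theta_e$ of one variable with $\cA(\eta,z)[e]=\theta_e(e'\eta)$. Since $n\ge2$, we can write $e=u+v$ with $u$ and $v$ linearly independent. The numbers $\alpha=u'\eta$ and $\beta=v'\eta$ vary independently, and the parallelogram law gives
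\[
\theta_{u+v}(\alpha+\beta)+\theta_{u-v}(\alpha-\beta)=2\theta_u(\alpha)+2\theta_v(\beta).
\]
Apply $\partial_\alpha\partial_\beta$. The second derivative of $\theta_{u+v}$ at $\alpha+\beta$ equals that of $\theta_{u-v}$ at $\alpha-\beta$, so both are constant. Hence $\theta_e$ is a bounded polynomial, and is constant.

Therefore $Q_s(x,z)$ is independent of $x$. It follows that $V_s(x,z)-V_s(0,z)$ is affine in $z$, say $a(x)+\psi(x)'z$. The map $\psi$ is a diffeomorphism because $\nabla_zV_s(\cdot,z)$ is one.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{thm:class}
Assume \eqref{eq:assm} and $n\ge2$. Suppose that $V$ is real analytic, or that $\Omega_s$ is dense for every $s$. Then $V$ is exact at every $s\in(0,T]$ if and only if one of the following holds.
\begin{enumerate}
\item[(i)] $H$ is convex in $p$.
\item[(ii)] $V_t(x,z)=a(t,x)+\psi(t,x)'z+b(t,z)$, where each $\psi(t,\cdot)$ is a diffeomorphism, and $h\doteq-\partial_tb$ satisfies, for all $0<t<s\le T$:
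\begin{equation}\label{eq:jensen}
\text{every Jensen set for }\int_t^sh(r,\cdot)\,dr\text{ is a Jensen set for }h(t,\cdot).
\end{equation}
\end{enumerate}
In case (ii), the substitution $W(t,x)=a(t,x)+w(t,\psi(t,x))$ turns \eqref{eq:hji} into the state-independent equation $-\partial_tw=h(t,\nabla w)$. If $H$ is control-affine, then $h(t,\cdot)$ is quadratic.
\end{theorem}

\begin{proof}
If $H$ is convex in $p$, every finite set is a Jensen set for it, and $V$ is exact by Theorem \ref{thm:crit}.

Suppose $V$ has the form in (ii). Then $z\mapsto\nabla_xV_t(x,z)$ is an affine bijection, and \eqref{eq:hji} for $V$ reads
\begin{equation}\label{eq:Hh}
H\big(t,x,\nabla_xa+\psi_x'z\big)=h(t,z)-\partial_ta-(\partial_t\psi)'z .
\end{equation}
So this bijection matches the Jensen sets for $h(t,\cdot)$ with those for $H(t,x,\cdot)$. Also $V_t(x,\cdot)-b(s,\cdot)$ differs from $\int_t^sh(r,\cdot)\,dr$ by an affine function. By Corollary \ref{cor:flat}, exactness at every $s$ is equivalent to \eqref{eq:jensen}. The last two assertions of the theorem follow from \eqref{eq:Hh} and the chain rule.

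It remains to show that $V$ has this form when it is exact at every $s$ and $H$ is not convex. If every $\Omega_s$ is dense, Theorem \ref{thm:rigid} gives $V_{xzz}=0$ at all times. Otherwise $V$ is analytic, and $\Omega_s$ is nonempty for $s$ in an open interval. Then $V_{xzz}=0$ on that interval by Theorem \ref{thm:rigid}, and hence everywhere. In both cases $V_t(x,z)-V_t(0,z)$ is affine in $z$, as required.
\end{proof}

\begin{remark}\label{rem:geom}
For a control-affine game in case (ii), \eqref{eq:Hh} shows that $\psi_x\Sigma\psi_x'$ is independent of $x$. Suppose $\Sigma$ is invertible and indefinite. Then no complete solution is exact at all times if the pseudo-Riemannian metric $\Sigma(t,\cdot)^{-1}$ has nonzero curvature anywhere. If moreover $\Sigma=\Sigma(t)$ and $f=A(t)x$, then $\psi(t,\cdot)$ is an isometry between constant metrics, and so is affine. The terms of degree one and zero in \eqref{eq:Hh} then force $a$ and $\ell$, in turn, to be quadratic in $x$.
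\end{remark}

\section{Solving the Isaacs Equation}

By Theorem \ref{thm:class}, the central example is the linear-quadratic game
\begin{equation}\label{eq:lqH}
H=\tfrac12p'\Sigma(t)p+p'A(t)x+\tfrac12x'C(t)x .
\end{equation}
For this game we assume the following.
\begin{equation}\label{eq:assm2}
\begin{minipage}{0.85\linewidth}
$\Sigma(t)$ has eigenvalues of both signs for every $t\in[0,T]$. The system \eqref{eq:dre} has a solution $(P_t,S_t,Q_t)$ on $[0,T]$, with $P_T,Q_T$ symmetric and $S_T$ invertible.
\end{minipage}
\end{equation}
Then $V_t=\frac12x'P_tx+x'S_tz+\frac12z'Q_tz$ is a complete solution. Define
\begin{equation}\label{eq:N}
N(t)\doteq(A+\Sigma P_t)\Sigma+\Sigma(A+\Sigma P_t)'-\dot\Sigma .
\end{equation}

\begin{theorem}\label{thm:lq}
Assume \eqref{eq:assm2}. The bivariate quadratic $V$ is exact at every $s\in(0,T]$ if and only if
\begin{equation}\label{eq:lmi}
\text{for each }t\in(0,T)\text{ there is }\mu(t)\in\real\text{ with }N(t)\succeq\mu(t)\Sigma(t).
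\end{equation}
\end{theorem}

\begin{proof}
For $e\in\real^n$ put $\gamma(t)=\Sigma(t)[S_te]$. By \eqref{eq:dre},
\[
(Q_t-Q_s)[e]=\int_t^s\gamma(r)\,dr,\qquad \dot\gamma(t)=-N(t)[S_te].
\]
By Corollary \ref{cor:flat} and \eqref{eq:quad}, exactness at every $s$ means that
\begin{equation}\label{eq:sign}
\gamma(t)<0\ \Longrightarrow\ \int_t^s\gamma(r)\,dr<0
\qquad\text{for all }e\text{ and all }0<t<s\le T .
\end{equation}

Assume \eqref{eq:sign}. If $\gamma(r)=0$ and $\dot\gamma(r)>0$ at some $r\in(0,T)$, then \eqref{eq:sign} fails for $t=r-\epsilon$ and $s=r+2\epsilon$ with $\epsilon$ small. Since $S_r$ is invertible, it follows that $N(r)[\pi]\ge0$ whenever $\Sigma(r)[\pi]=0$. Lemma \ref{lem:finsler} gives \eqref{eq:lmi}.

Assume \eqref{eq:lmi}. Testing it on eigenvectors for the largest and smallest eigenvalues of $\Sigma(t)$ shows that $|\mu(t)|\le c$ for a constant $c$. Hence $\dot\gamma\le c|\gamma|$. If $\gamma(t)<0$, then $\gamma(r)\le\gamma(t)\exp(-c(r-t))<0$ for all $r\ge t$, which gives \eqref{eq:sign}.
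\end{proof}

\begin{remark}
For $A=C=0$ and constant invertible $\Sigma$ we have $N=2\Sigma P_t\Sigma$. Thus \eqref{eq:lmi} holds if $P_T\succeq0$, and $P_T=0$ is Hopf's formula. It fails for every $P_T\prec0$, however small. So the DRE formulas of \cite{Desh}, which are algebraic identities for any sign of $\Sigma$, need not give the value of a game with a nonquadratic payoff.
\end{remark}

\subsection{Fixed terminal time}

Exactness at the single time $T$ still forces $V_T$ to be flat, by Theorem \ref{thm:rigid}. It does not force the game to be linear-quadratic.

\begin{theorem}\label{thm:convex}
Assume \eqref{eq:assm2} and \eqref{eq:lmi}. Let
\[
H=\tfrac12p'\Sigma(t)p+p'A(t)x+\ell(t,x),\qquad C(t)\preceq\ell_{xx}(t,x)\preceq\bar C(t).
\]
Suppose that the DRE with $\bar C$ in place of $C$, and with terminal value $P_T$, has a solution on $[0,T]$. Then this $H$ has a complete solution $V$ on $[0,T]$ with $V_T=\frac12x'P_Tx+x'z$, and $V$ is exact at $T$.
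\end{theorem}

\begin{proof}
Lemma \ref{lem:comp} gives $V$. We continue to write $P_t$ and $N(t)$ for the matrices of the game \eqref{eq:lqH}. Fix $(t,x)$ and a Jensen pair $\{z_1,z_2\}$ for $V_t(x,\cdot)$. Let $(x_i(r),p_i(r))$, $t\le r\le T$, be the characteristic of $V(\cdot,z_i)$ with $x_i(t)=x$. Put $\xi=x_1-x_2$ and $\delta=p_1-p_2$. By Corollary \ref{cor:flat} and \eqref{eq:quad}, it suffices to prove $\Sigma(t)[\delta(t)]\ge0$.

On the segment from $z_2$ to $z_1$, the function $V_t(x,\cdot)$ lies below its chord. So its slope at $z_1$ is at least its slope at $z_2$. Since $\nabla_zV$ is constant along characteristics, $\nabla_zV_t(x,z_i)=x_i(T)$. Hence
\begin{equation}\label{eq:mono}
(z_1-z_2)'\xi(T)\ge0 .
\end{equation}

The differences obey the linear system
\[
\dot\xi=A\xi+\Sigma\delta,\qquad \dot\delta=-\tilde C\xi-A'\delta,\qquad
\tilde C(r)\doteq\int_0^1\ell_{xx}\big(r,x_2(r)+\lambda\xi(r)\big)\,d\lambda .
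\]
Let $\tilde P$ solve the DRE with $\tilde C$ in place of $C$ and with terminal value $P_T$. By Lemma \ref{lem:comp}, it exists on $[t,T]$ and $\tilde P\succeq P$. The vector $\pi\doteq\delta-\tilde P\xi$ satisfies
\[
\dot\pi=-(A+\Sigma\tilde P)'\pi,\qquad \dot\xi=(A+\Sigma\tilde P)\xi+\Sigma\pi ,
\]
with $\pi(T)=z_1-z_2$. As $\xi(t)=0$, also $\pi(t)=\delta(t)$. Put $\gamma=\Sigma[\pi]$. Then $\frac{d}{dr}(\pi'\xi)=\gamma$, so \eqref{eq:mono} gives $\int_t^T\gamma\,dr\ge0$. On the other hand,
\[
\dot\gamma=-N[\pi]-2(\tilde P-P)[\Sigma\pi]\le-\mu\gamma\le c|\gamma|,
\]
with $c$ as in the previous proof. If $\gamma(t)$ were negative, $\gamma$ would be negative on all of $[t,T]$, which is impossible. Hence $\Sigma(t)[\delta(t)]=\gamma(t)\ge0$.
\end{proof}

By Remark \ref{rem:geom}, when $\Sigma$ is invertible and $\ell$ is not quadratic, this $V$ is not exact at all earlier times.

Next we allow nonlinear dynamics. Let $H$ be any control-affine Hamiltonian \eqref{eq:affine}, let $X\subset\real^n$ be bounded and open, and let $Z\subset\real^n$ be compact and convex. For $t$ near $T$, the method of characteristics gives a smooth family of solutions $V_t(x,z)$ near $\bar X\times Z$ with $V_T=x'z$. For a convex $g$ whose conjugate $g^*$ has its domain in $Z$, \eqref{eq:U} becomes
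\begin{equation}\label{eq:cdoy}
U(t,x)=\max_{z\in Z}\,[V_t(x,z)-g^*(z)] .
\end{equation}
This is the formula of \cite{CDOY}, with characteristics labelled by their terminal costate. Evaluating at $(T,x,z)$, with $A$ the Jacobian of $H_p$ in $x$, put
\[
\Sigma_*\doteq\sum_iH_{p_i}\,\partial_{x_i}\Sigma,\qquad
N(x,z)\doteq A\Sigma+\Sigma A'-\partial_t\Sigma-\Sigma_* .
\]
This is \eqref{eq:N} with $P=0$, and with $\dot\Sigma$ taken along the characteristic.

\begin{theorem}\label{thm:short}
\begin{enumerate}
\item[(a)] Suppose $N(x,z)[e]>0$ for all $(x,z)\in\bar X\times Z$ and all $e\ne0$ with $\Sigma(T,x)[e]=0$. Then there is $\tau_0>0$, independent of $g$, such that \eqref{eq:cdoy} is a viscosity solution on $(T-\tau_0,T)\times X$.
\item[(b)] Suppose $N(x,z)[e]<0$ for some $x\in X$, some interior point $z$ of $Z$, and some $e$ with $\Sigma(T,x)[e]=0$ and $\Sigma(T,x)e\ne0$. Then for every $t<T$ close to $T$ there is a $g$, the maximum of two affine functions, for which \eqref{eq:cdoy} violates the viscosity condition at $(t,x)$.
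\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau=T-t$. From \eqref{eq:hji},
\[
V_t(x,z)=x'z+\tau H+\tfrac{\tau^2}{2}\,(H_p'H_x-\partial_tH)+O(\tau^3),
\]
with coefficients evaluated at $(T,x,z)$. The expansion is uniform on $\bar X\times Z$ and can be differentiated in $x$ and $z$. Since $H$ is quadratic in $p$,
\begin{align*}
S&=I+\tau A'+O(\tau^2),\\
\tau^{-1}Q&=\Sigma+\tfrac\tau2\,(A\Sigma+\Sigma A'+\Sigma_*-\partial_t\Sigma)+O(\tau^2).
\end{align*}
Let $\bar S$ and $\bar Q$ be the averages of $S$ and $Q$ over a segment $[z_1,z_2]\subset Z$ with midpoint $\bar z$. The matrices $A$ and $\Sigma_*$ are affine in $z$, and $\Sigma(t,x)=\Sigma-\tau\partial_t\Sigma+O(\tau^2)$. Therefore
\begin{equation}\label{eq:expand}
\bar S'\,\Sigma(t,x)\,\bar S=\tau^{-1}\bar Q+\tfrac\tau2\,N(x,\bar z)+O(\tau^2),
\end{equation}
uniformly over all segments, including those of length zero.

(a) By compactness there is $c>0$ such that $N[e]\ge c$ whenever $|e|=1$ and $|\Sigma(T,x)[e]|\le c$. Let $z_1\ne z_2$ be maximizers in \eqref{eq:cdoy}, and let $e$ be the unit vector along $z_1-z_2$. As $g^*$ is convex, $V_t(x,\cdot)$ lies below its chord on the segment. Comparing the end slopes gives $\bar Q[e]\ge0$. The two costates differ by a multiple of $\bar Se$. So by Lemma \ref{lem:env} and \eqref{eq:quad}, it suffices to show that $\Sigma(t,x)[\bar Se]\ge0$.

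For small $\tau$, the case $\Sigma(T,x)[e]<-c$ is excluded by $\bar Q[e]\ge0$. If $\Sigma(T,x)[e]>c$, the claim follows from $\bar S=I+O(\tau)$. In the remaining case it follows from \eqref{eq:expand}. All the smallness conditions on $\tau$ are uniform.

(b) The function $r\mapsto\Sigma[e+r\Sigma e]$ changes sign at $r=0$, and $\tau^{-1}Q\to\Sigma$. By the intermediate value theorem there are vectors $e_\tau\to e$ with $\tau^{-1}Q_t(x,z)[e_\tau]=\frac\tau4|N[e]|>0$. By \eqref{eq:expand}, $\Sigma(t,x)[S_t(x,z)e_\tau]<0$ for small $\tau$. For small $\epsilon$, the function $V_t(x,\cdot)$ is then convex between the two points of $F=\{z\pm\epsilon e_\tau\}$, while $\nabla_xV_t(x,F)$ is not a Jensen set for $H(t,x,\cdot)$. Take $g(y)=\max_{k\in F}[y'k-V_t(x,k)]$. Its conjugate is the chord of $V_t(x,\cdot)$ on this segment, and is $+\infty$ elsewhere. So both points of $F$ are maximizers, and the proof of Lemma \ref{lem:env} gives a test function that violates the condition at $(t,x)$.
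\end{proof}

For example, if $n=2$ and $\Sigma=\mathrm{diag}(1,-1)$, the hypothesis of (a) is $\partial_1f_1-\partial_2f_2>|\partial_1f_2-\partial_2f_1|$, and the opposite strict inequality at one point gives (b). For linear dynamics and convex running payoffs there is no borderline case.

\begin{corollary}
Let $H=\frac12p'\Sigma p+p'Ax+\ell(t,x)$, with $A$ constant, $\Sigma$ constant and indefinite, and $0\preceq\ell_{xx}\preceq\bar C$. Suppose the DRE for $(A,\Sigma,\bar C)$ with terminal value $0$ has a solution on $[0,T]$. Then $\max_z[V_t(x,z)-g^*(z)]$ is a viscosity solution on $(0,T)\times\real^n$ for every convex Lipschitz $g$ if and only if $A\Sigma+\Sigma A'\succeq\mu\Sigma$ for some real $\mu$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:convex} with $C=0$ and $P=0$. If there is no such $\mu$, Lemma \ref{lem:finsler} gives $e$ with $\Sigma[e]=0$ and $e'A\Sigma e<0$. Then $\Sigma e\ne0$, and Theorem \ref{thm:short}(b) applies.
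\end{proof}

\subsection{Algorithm}

Under the hypotheses of Theorem \ref{thm:convex}, the game with terminal payoff $\frac12x'P_Tx+g(x)$, where $g$ is convex and Lipschitz, is solved at a point $(t,x)$ as follows.
\begin{enumerate}
\item For $p\in\real^n$, integrate the characteristic system from $(x,p)$ at time $t$ up to time $T$. Put $z=p(T)-P_Tx(T)$.
\item Compute $V_t(x,z)=V_T(x(T),z)+\int_t^T(H-p'H_p)\,dr$ along this characteristic.
\item Maximize $V_t(x,z)-g^*(z)$ over $p$.
\end{enumerate}
No spatial grid is used, and the result remains correct after shocks form. The maximization is over $\real^n$, but it need not be concave.

\section{Extensions of Semiconvex Duality}

Theorem \ref{thm:rigid} used a kernel with $n$ parameters and with global bounds on $\real^n$. Other dualities become possible when either restriction is dropped.

\subsection{Curved kernels}

In place of \eqref{eq:assm} we assume the following.
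\begin{equation}\label{eq:assm3}
\begin{minipage}{0.85\linewidth}
$X\subset\real^n$ is open, $Z\subset\real^n$ is compact, and $\phi$ is smooth near $X\times Z$. For each $x\in X$, the map $\nabla_x\phi(x,\cdot)$ is injective on $Z$ and has convex image. Its inverse is denoted by $\zeta(x,\cdot)$.
\end{minipage}
\end{equation}
States now range over $X$, and parameters over $Z$. Each smooth function $E(z)$ defines a Hamiltonian and a family of solutions,
\begin{equation}\label{eq:HE}
H_E(x,p)\doteq E(\zeta(x,p)),\qquad V_t=\phi+(T-t)E .
\end{equation}
These are the Hamiltonians that $\phi$ diagonalizes: each section $\phi(\cdot,z)$ is a max-plus eigenvector, with eigenvalue $E(z)$. The formula \eqref{eq:U} is
\begin{equation}\label{eq:curvedhopf}
U(t,x)=\max_{z\in Z}\,\inf_{y\in X}\,\big[g(y)+\phi(x,z)-\phi(y,z)+(T-t)E(z)\big].
\end{equation}
The proof of Lemma \ref{lem:env} shows that a test function touching $U$ has its spatial gradient in the convex set $\nabla_x\phi(x,Z)$, where $H_E$ is defined.

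\begin{theorem}\label{thm:curv}
Assume \eqref{eq:assm3}. Then \eqref{eq:curvedhopf} is a viscosity solution for $H_E$, for every smooth $E$ and every admissible $g$, if and only if
\begin{equation}\label{eq:nncc}
p\mapsto\phi(y,\zeta(x,p))-\phi(x,\zeta(x,p))\quad\text{is convex for all }x,y\in X .
\end{equation}
\end{theorem}

\begin{proof}
Since $Z$ is compact, the equivalence in Theorem \ref{thm:crit} holds with the same proof. Here $\Psi(y,z)=\phi(y,z)-\phi(x,z)-\tau E(z)$, with $\tau=T-t$.

Assume \eqref{eq:nncc}. Let $p_k=\nabla_x\phi(x,k)$ for $k\in F$, and suppose some weights give
\[
d\doteq H_E\Big(x,\sum\lambda_kp_k\Big)-\sum\lambda_kH_E(x,p_k)>0 .
\]
Put $z=\zeta(x,\sum\lambda_kp_k)$. Then $E(z)=\sum\lambda_kE(k)+d$, and \eqref{eq:nncc} gives $\Psi(y,z)\le\sum\lambda_k\Psi(y,k)-\tau d$ for every $y$. So \eqref{eq:crit} holds.

Conversely, fix $x,y\in X$ and $t\in(0,T)$, and choose $E=[\phi(y,\cdot)-\phi(x,\cdot)]/\tau$. Then $\Psi(y,\cdot)\equiv0$ for this $y$, so \eqref{eq:crit} fails for all $F$ and $z$. Exactness therefore makes every finite subset of $\nabla_x\phi(x,Z)$ a Jensen set for $H_E(x,\cdot)$. This is \eqref{eq:nncc}.
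\end{proof}

\begin{remark}
Condition \eqref{eq:nncc} is a known form of a curvature condition. Suppose that $X$ is a bounded domain, $Z$ is the closure of one, and $\phi\in C^4(\bar X\times Z)$. Suppose also that all the maps $\nabla_x\phi(x,\cdot)$ and $\nabla_z\phi(\cdot,z)$ are diffeomorphisms of $Z$ and $\bar X$, respectively, onto convex sets. Then by Kim and McCann \cite{KM} and Figalli, Kim and McCann \cite{FKM}, \eqref{eq:nncc} is equivalent to \emph{nonnegative cross-curvature},
\[
\frac{d^2}{dr^2}\Big|_{r=0}\,\phi_{xx}\big(x,\zeta(x,p+r\pi)\big)[\xi]\ \ge\ 0
\qquad\text{for all }\xi,\pi\in\real^n .
\]
Its restriction to $\xi'\pi=0$ is the weak Ma--Trudinger--Wang condition. Thus Theorem \ref{thm:curv} characterizes nonnegative cross-curvature by the validity of Hopf's formula.

As an example, let $X$ be the unit ball, let $Z$ be a smaller concentric closed ball, and let $\phi=-\log(1-x'z)$. The function in \eqref{eq:nncc} is $-\log(1-(y-x)'p)$, which is convex. So \eqref{eq:curvedhopf} solves the equation with $H=E\big(p/(1+x'p)\big)$ for every $E$.
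\end{remark}

\subsection{Kernels with an extra parameter}

For the simplest game, one more parameter gives an explicit formula for a class of payoffs that need be neither convex nor concave.

\begin{theorem}\label{thm:poly}
Let $H=\frac12p'\Sigma p$, with $\Sigma$ constant, symmetric and invertible. Let $g(y)=\Gamma(y,\frac12y'\Sigma^{-1}y)$, where $\Gamma$ is convex and Lipschitz on $\real^{n+1}$. Suppose $\kappa T<1$ for all $(z,\kappa)$ in the closure $Z$ of the domain of $\Gamma^*$. Then, with $\tau=T-t$,
\[
U(t,x)=\max_{(z,\kappa)\in Z}\left[\frac{x'z+\frac\kappa2\,x'\Sigma^{-1}x+\frac\tau2\,z'\Sigma z}{1-\kappa\tau}-\Gamma^*(z,\kappa)\right]
\]
is a viscosity solution of \eqref{eq:hji} with $U(T,\cdot)=g$.
\end{theorem}

\begin{proof}
Call the fraction $V$, and put $\omega=1-\kappa\tau>0$ and $w=z+\kappa\Sigma^{-1}x$. Direct computation gives $\nabla_xV=w/\omega$ and $-\partial_tV=H(w/\omega)$, as well as
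\[
V=x'z+\tfrac\kappa2\,x'\Sigma^{-1}x+\tau\,\omega H(w/\omega).
\]
The terminal condition is $\Gamma^{**}=\Gamma$.

Let $\theta_i=(z_i,\kappa_i)$ be finitely many maximizers at $(t,x)$, with costates $p_i=w_i/\omega_i$. As $\Gamma^*$ is convex, they form a Jensen set for $V$, and hence for $\omega H(w/\omega)$. Given probability weights $\lambda_i$, put $\nu_i=c\lambda_i/\omega_i$, with $c>0$ chosen so that $\sum\nu_i=1$. Both $\omega$ and $w$ are affine in $(z,\kappa)$. At $\sum\nu_i\theta_i$ they therefore take the values $c$ and $c\sum\lambda_ip_i$. The Jensen inequality at this point reads $cH(\sum\lambda_ip_i)\le c\sum\lambda_iH(p_i)$, and Lemma \ref{lem:env} applies.
\end{proof}

When $y$ is a $2\times2$ matrix and $\frac12y'\Sigma^{-1}y=\det y$, these payoffs are polyconvex functions of $y$.

\section{Conclusion}

For $n\ge2$ and an analytic complete solution, the factorization \eqref{eq:factor} holds for all pairs of times precisely in the two cases of Theorem \ref{thm:class}. Among nonconvex control-affine games, these are the games that a change of variables makes linear-quadratic and that satisfy \eqref{eq:jensen}. For indefinite $\Sigma$ this condition is the inequality \eqref{eq:lmi} along the DRE. With a fixed terminal time, the same inequality gives exact formulas for nonquadratic games. For the diagonal families \eqref{eq:HE}, validity is decided by the cross-curvature of the kernel.

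The classification does not cover $n=1$, or nonanalytic problems whose Hamiltonian is convex on one open set and nonconvex on another. Theorem \ref{thm:crit} still applies to both.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
As an infimum of continuous functions, $q$ is upper semicontinuous and less than $+\infty$. The definitions give $q\ge\alpha$ on $K$ and $V_s(\cdot,z)+q(z)\le g$ for all $z$. Hence $\cD_{V_s}^{-1}[q]=g$.

Let $z$ lie outside the closed convex hull of $K$, and choose $\nu$ with $\nu'(k-z)\le-1$ for all $k\in K$. For $R>0$ choose $y$ with $\nabla_zV_s(y,z)=R\nu$. Since $Q$ and $K$ are bounded, Taylor's formula gives $V_s(y,k)-V_s(y,z)\le-R+c$ on $K$, with $c$ independent of $R$. Thus $q(z)\le-R+c+\sup\alpha$ for every $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:env}]
Write $w=(t,x)$, and let $\nabla$ be the gradient in $w$. The functions $V(\cdot,z)$ are locally Lipschitz uniformly in $z$, so $U$ is continuous. The set $M(w)$ of maximizers is nonempty and compact.

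If $\varphi$ touches $U$ from above at $w$, it touches $V(\cdot,z)+q(z)$ from above for any $z\in M(w)$. Then $\nabla\varphi=\nabla V(w,z)$, and the equation holds.

Suppose $\varphi$ touches $U$ from below at $w$. For a direction $v$ and $z_r\in M(w+rv)$,
\[
\varphi(w+rv)-\varphi(w)\le U(w+rv)-U(w)\le V(w+rv,z_r)-V(w,z_r).
\]
As $r\downarrow0$, every cluster point of $z_r$ lies in $M(w)$, by upper semicontinuity. Hence $v'\nabla\varphi\le\max_{z\in M(w)}v'\nabla V(w,z)$ for all $v$. So $\nabla\varphi$ is a finite convex combination $\sum\lambda_i\nabla V(w,z_i)$ with $z_i\in M(w)$. With $p_i=\nabla_xV(w,z_i)$,
\[
-\partial_t\varphi-H(t,x,\nabla_x\varphi)=\sum\lambda_iH(t,x,p_i)-H\Big(t,x,\sum\lambda_ip_i\Big).
\]
This proves sufficiency. For necessity, note that every convex combination $\sum\lambda_i[V(\cdot,z_i)+q(z_i)]$ with $z_i\in M(w)$ touches $U$ from below at $w$.
\end{proof}

The next lemma is the nonstrict form of Finsler's lemma, see \cite{More}.

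\begin{lemma}\label{lem:finsler}
Let $N$ and $\Sigma$ be symmetric, with $\Sigma$ indefinite. If $N[e]\ge0$ whenever $\Sigma[e]=0$, then $N\succeq\mu\Sigma$ for some real $\mu$.
\end{lemma}

\begin{proof}
Let $\Sigma[u]=1$ and $\Sigma[v]=-1$. The polynomial $\Sigma[u+rv]=1+2r\,u'\Sigma v-r^2$ has two roots of opposite signs. Weight them so that $r$ has mean $0$. Then $r^2$ has mean $1$, and averaging $N[u+rv]\ge0$ gives $N[u]\ge-N[v]$. Hence $\mu=\inf\{N[u]:\Sigma[u]=1\}$ is finite, and $N-\mu\Sigma$ is nonnegative on all such $u$ and $v$, and on null vectors.
\end{proof}

The last lemma is the usual comparison argument for the DRE, which needs no sign condition on $\Sigma$.

\begin{lemma}\label{lem:comp}
Under the hypotheses of Theorem \ref{thm:convex}, let $\bar P$ be the solution of the DRE for $\bar C$. If $\tilde C$ is continuous on $[t,T]$ and $C\preceq\tilde C\preceq\bar C$, then the solution $\tilde P$ for $\tilde C$ with terminal value $P_T$ exists on $[t,T]$, and $P\preceq\tilde P\preceq\bar P$. Moreover, $H$ has a complete solution on $[0,T]$ with $V_T=\frac12x'P_Tx+x'z$.
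\end{lemma}

\begin{proof}
While $\tilde P$ exists, $D=\tilde P-P$ satisfies
\[
-\dot D=B'D+DB+(\tilde C-C),\qquad D(T)=0,\qquad B=A+\tfrac12\Sigma(P+\tilde P).
\]
Variation of constants gives $D\succeq0$. In the same way $\tilde P\preceq\bar P$, so $\tilde P$ cannot blow up.

The characteristic system is globally Lipschitz. Solve it backward from $(y,P_Ty+z)$ at time $T$. The derivatives of $(x(t),p(t))$ in $y$ satisfy the linear Hamiltonian system with $\tilde C(t)=\ell_{xx}(t,x(t))$. Hence $J=\partial x(t)/\partial y$ obeys $\dot J=(A+\Sigma\tilde P)J$ with $J(T)=I$, and $J^{-1}$ is bounded uniformly. By Hadamard's theorem, $y\mapsto x(t)$ is a diffeomorphism for all $t$ and $z$. The method of characteristics therefore gives a smooth $V$ on $[0,T]$, with $V_{xx}=\tilde P$ bounded. The last two equations of \eqref{eq:dre} then bound $S$, $S^{-1}$ and $Q$.
\end{proof}

\end{document}
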